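# Exactly Mergeable Analytic Statistics of Time Series Are Locally Products of Windowed Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A statistic of a time series is exactly mergeable if it can be recovered, however the record is cut into shards, from one message of bounded size per shard. Two constructions achieve this: sums of windowed terms with a halo exchange, as in distributed multifractal analysis, and products of matrices, as in parallel scans. We prove that for real-analytic statistics there is locally nothing else. Suppose that the messages are continuous in the data and do not depend on the position of the shard. Then, near almost every sufficiently long record, the statistic is an analytic function of a bounded number of samples at each end and of an ordered product of matrices, each of which depends on one bounded window. The window length, the matrix size and the map from windows to matrices do not depend on the record length. This local form is equivalent to a rank condition on the statistic. If the statistic is also unchanged by exchanging segments with identical surroundings, the product becomes a sum of windowed terms, which is a converse to the halo decomposition. If it is a symmetric, unit-free function of positive terms, the sums are power and logarithmic moments, of possibly complex order.**

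***Index Terms*—Distributed estimation, mergeable summaries, halo exchange, parallel scan, multifractal analysis, partition functions, Lie groups.**

## I. Introduction

Long records are often stored in pieces, and their analysis should not depend on where they were cut. Pratiher [1] showed that the standard multifractal estimators [2], [3] can be given this property. Their partition functions add up terms that each see a bounded window of the signal, a property called *s-locality*. Once neighboring nodes have swapped some boundary samples, the *halo*, every node can report one vector of sums, and these vectors add up to the centralized value.

Bounded windows are sufficient for exact merging, but they are not necessary. Linear recursions and Kalman filters have unbounded memory, yet their shards can be merged exactly by an associative operation [4], [5]. Recent sequence models combine a short convolution with a linear recursion so that they can be evaluated in this way [6]. In each case a particular algebraic structure was found first and then exploited.

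This paper asks which other structures are available. For analytic statistics the local answer is none: a halo and a matrix product account for all of them. No algebraic structure is assumed, and the rule that combines the messages may be arbitrary. The proof has three steps.

*Local relations.* Bounded messages force linear relations among the effects of perturbing different samples. We show that, away from the ends of a generic record, each relation depends only on the samples within a fixed distance of it (Lemma 2). This distance becomes the halo.

*A Lie algebra.* The effect of any perturbation can be reproduced by perturbing a fixed reference word appended to the record. This defines a differential form with values in one finite-dimensional space. The space carries a Lie bracket, and the form satisfies the Maurer–Cartan equation (Proposition 1).

*Integration.* Appending a sample changes the form by an affine map that depends on one window (Proposition 2). Integrating that map gives an element of a Lie group, and a variant of Ado's theorem turns it into a matrix.

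*Contributions.* (i) We characterize, locally and almost everywhere, the analytic statistics whose dependence on a shard has bounded rank, and we identify the smallest possible dimension of the group (Theorem 1). This covers every analytic recursion that admits an exact finite-dimensional continuous scan (Corollary 1). (ii) We show that an exchange symmetry reduces the product to s-local sums (Theorem 2). (iii) We show that full symmetry and freedom from units leave only power and logarithmic moments (Theorem 3). (iv) For undecimated linear front-ends and positive noninteger orders, we show that s-locality is necessary, with no local qualification (Proposition 3).

*Organization.* Section II discusses earlier work. Section III defines summaries and their local dimension. Section IV gives the structure theorem, Section V applies it to multifractal analysis, and Section VI concludes. All proofs are in the Appendix.

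*Notation.* Samples, or *letters*, lie in a connected open set $X\subset\mathbb R^p$. A *word* is a finite sequence of letters, $uv$ is a concatenation, $|w|$ is a length, and $x_{i:j}=x_i\cdots x_j$. A *factor* is a contiguous subword. Analytic means real-analytic, and "almost every" refers to Lebesgue measure. A *variation* of a word is a tangent vector to it. The variations supported on a set $I$ of positions form the space $T_I$, and variations are extended by zero to longer words.

## II. Related Work

*Mergeable summaries.* Summaries that can be combined across shards are a standard tool for approximate queries [7], and power and logarithmic moments are among them [8]. The exact decomposition for s-local front-ends is due to [1]. These works construct summaries. We describe what any exact one must look like.

*Lower bounds.* Bounding real-valued communication by the rank of a matrix of derivatives goes back to Abelson [9], and Lemma 1 is a bound of that kind. Kung [10] showed that rational recurrences of degree above one gain at most a constant factor from parallel arithmetic. Elicitation complexity [11], [12] counts the variables of a separable optimization problem that recovers a statistic. That quantity is relevant to iterative consensus, whereas we study single messages and ordered data.

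*Groups from associativity.* Rees [13] described completely simple semigroups by a left index, a group element and a right index. This is the algebraic model for our prefix, product and suffix. Brown and Houston [14] attached a Lie group to a cancellative semigroup on a manifold, and our comparison with a reference word is in the same spirit. Lie algebras also govern superposition rules [15] and local realizations [16] of continuous-time systems. Here no semigroup or state equation is given, and the dependence on the past need not be invertible. We know of no earlier structure theorem in this setting.

*Sufficient statistics.* Theorem 3 parallels two classical facts. Smooth sufficient statistics of bounded dimension are sums [17], and location or scale invariance restricts the summands to exponential polynomials [18]. The symmetry in Theorem 2 is the block switch of Diaconis and Freedman [19].

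## III. Summaries and Local Dimension

### A. Exact Merging

A *statistic* $\Gamma$ assigns a vector in $\mathbb R^m$ to every nonempty word. It is *analytic* if its restriction to each $X^N$ is analytic. No relation between different lengths is assumed.

**Definition 1** (Summary). *A summary of size $D$ for $\Gamma$ is a family of continuous maps $S:X^n\to\mathbb R^D$, $n\ge1$, such that $|w|=|w'|$ and $S(w)=S(w')$ imply*

$$\Gamma(uwv)=\Gamma(uw'v)\quad\text{for all words }u,v,\text{ possibly empty.}\tag{1}$$

Suppose that each node sends $S$ of its shard, and that some rule recovers $\Gamma$ from these messages and the shard lengths for every layout. Then (1) holds, whatever the rule.

Two extensions only increase $D$. If nodes know their position modulo a fixed period, concatenate the messages for all phases. If they first receive a halo of $\lambda_0$ samples, summarize $w$ by its first and last $2\lambda_0$ letters and the message of a node that holds $w$ without its first and last $\lambda_0$ letters. Further rounds of interaction, such as a preliminary consensus on the global mean, are outside the model.

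### B. Null Variations

From now on $\Gamma$ is analytic, except in Proposition 3. A variation of $z\in X^N$ is *null in $z$* if it annihilates the differential of $z\mapsto\Gamma(uzv)$ for all words $u,v$. Null variations form a subspace $K_z$, and by definition

$$\xi\in K_z\quad\Longrightarrow\quad \xi\in K_{uzv}.\tag{2}$$

Limits of null variations are null. The *local dimension* of $\Gamma$ is $d(\Gamma)=\sup_z\operatorname{codim}K_z$, the supremum being over words of all lengths.

**Lemma 1** (Rank bound). *If $\Gamma$ has a summary of size $D$, then $d(\Gamma)\le D$.*

The *rank* of a set $I$ of positions in $z$ is $\dim T_I/(T_I\cap K_z)$. It is lower semicontinuous in $z$, and it is maximal outside the zero set of a nonzero analytic minor. Call $z$ *regular* if all its ranks are maximal among words of its length, and *generic* if all its factors are regular. The generic words of each length form an open set of full measure.

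### C. Relations Are Local

Given $\ell$, call an interval of positions *interior* if it has at least $\ell$ positions and at least $\ell$ more lie on each side of it.

**Lemma 2** (Locality). *If $d(\Gamma)<\infty$, there are integers $r\le d(\Gamma)$ and $\ell\ge1$ such that the following hold for every generic word $z$.*

(a) *For all interior intervals $I$, the spaces $T_I$ have the same image modulo $K_z$, and it has dimension $r$.*

(b) *If $I$ is interior in a factor $z'$ of $z$, then a variation in $T_I$ is null in $z$ if and only if it is null in $z'$.*

We call $r$ the *bulk dimension*. It counts the directions in which samples far from both ends can affect the result.

## IV. Structure of Mergeable Statistics

### A. Main Theorem

Let $H$ be a Lie group, not necessarily connected. Let $h:X^\lambda\to H$ be analytic on an open set of full measure. Put

$$\Pi(x)=h(x_{1:\lambda})\,h(x_{2:\lambda+1})\cdots h(x_{N-\lambda+1:N}).\tag{3}$$

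We say that $\Gamma$ has a *windowed product form over $H$* if $\lambda$ and $h$ can be chosen so that, for every $N\ge3\lambda$, almost every point of $X^N$ has a neighborhood on which

$$\Gamma(x)=F\big(x_{1:\lambda},\ \Pi(x),\ x_{N-\lambda+1:N}\big)\tag{4}$$

with $F$ analytic. The readout $F$ may depend on $N$ and on the neighborhood. The objects $\lambda$, $H$ and $h$ may not.

**Theorem 1** (Structure theorem). *For an analytic statistic $\Gamma$, the following are equivalent.*

(a) *$d(\Gamma)<\infty$.*

(b) *$\Gamma$ has a windowed product form over a Lie group.*

(c) *$\Gamma$ has a windowed product form over $\mathrm{GL}_k(\mathbb R)$ for some $k$.*

*The smallest dimension of a group in (b) is the bulk dimension $r$. In particular, if $\Gamma$ has a summary of size $D$, then (b) and (c) hold and $r\le D$.*

*Remark 1 (Meaning of "local").* Outside a null set, the two ends and the product determine $\Gamma(x)$ up to countably many values. The map $h$ is obtained by integrating single-valued differential data, and its discontinuities come from choosing branches, as for a logarithm. We do not claim that (4) holds with one global readout, or that (a) yields a globally continuous summary.

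### B. The Lie Algebra of a Statistic

Assume $d(\Gamma)<\infty$. By Fubini's theorem we can fix reference words $e\in X^\ell$ and $f=f_1f_2f_3f_4f_5$, with $|f_i|=\ell$, such that

$$\Omega_n=\{x\in X^n:\ exf\text{ is generic}\}$$

has full measure for every $n\ge1$. These sets are open.

Let $\mathfrak g$ be the space of variations of $f_2$, modulo those that are null in $f_1f_2f_3$. It has dimension $r$. We represent its elements by a fixed complement of the null variations. By Lemma 2, for $x\in\Omega_n$ and each variation $\xi$ of $x$ there is a unique $\omega_n(\xi)\in\mathfrak g$ with

$$\xi-\omega_n(\xi)\in K_{exf}.\tag{5}$$

The kernel of $\omega_n$ consists of the variations that are null in $exf$. Its restriction to any $\ell$ consecutive letters maps onto $\mathfrak g$.

**Proposition 1** (Maurer–Cartan equation). *The one-form $\omega_n$ is analytic on $\Omega_n$ and agrees almost everywhere with a quotient of functions analytic on $X^n$. There is a Lie bracket on $\mathfrak g$, independent of $n$, such that the coefficients $\omega^i=\omega_n(\partial_i)$ in the coordinates of $X^n$ satisfy*

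$$\partial_i\omega^j-\partial_j\omega^i+[\omega^i,\omega^j]=0.\tag{6}$$

Put $\lambda=3\ell+1$ and $U=\{t\in\Omega_\lambda:\ t_{1:\lambda-1}\in\Omega_{\lambda-1}\}$.

**Proposition 2** (Windowed recursion). *There are an analytic map $A:U\to\operatorname{Aut}(\mathfrak g)$ and an analytic $\mathfrak g$-valued one-form $\beta$ on $U$, vanishing on the first $2\ell$ letters, such that for all $k\ge\lambda$*

$$\omega_k=A(t)\,\omega_{k-1}+\beta(t),\qquad t=x_{k-\lambda+1:k},\tag{7}$$

*whenever $x_{1:k}\in\Omega_k$, $x_{1:k-1}\in\Omega_{k-1}$ and $t\in U$. The form $\beta$ satisfies (6), and*

$$dA=-\operatorname{ad}(\beta)A.\tag{8}$$

*The map $A$ agrees almost everywhere with a quotient of functions analytic on $X^\lambda$.*

The logarithmic derivative of a product in a group obeys a recursion of exactly the form (7). The last two conditions, (6) for $\beta$ and (8), are what is needed to construct the factors.

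### C. From Groups to Matrices

The factors will lie in an extension of a connected group by automorphisms. We therefore need a representation that accommodates all automorphisms at once. The following is a variant of the extension argument in the proof of Ado's theorem [20].

**Lemma 3** (Linearization). *Let $G$ be a connected, simply connected Lie group. Then $G\rtimes\operatorname{Aut}(G)$ has a finite-dimensional real representation whose restriction to $G$ is analytic with injective differential.*

**Corollary 1** (Exact scans). *Let $s_k=\Phi(s_{k-1},x_k)$ with $\Phi$ analytic and $s_0$ fixed. Suppose that $s_N$ is a function of $N$ and $S(x_1)\star\cdots\star S(x_N)$, where $S:X\to\mathbb R^D$ is continuous and $\star$ is a continuous associative operation on $\mathbb R^D$. Then $s_N$ has a windowed product form over some $\mathrm{GL}_k(\mathbb R)$.*

Indeed, the $\star$-product over a shard is a summary. In the local sense of (4), a linear recursion with windowed coefficients is therefore the general form of an exact scan.

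## V. Consequences for Multifractal Analysis

### A. When the Product Is a Sum

The construction of [1] is the case of (4) in which $H$ is a vector space. It does not cover every mergeable statistic. For example, let $y_k=ay_{k-1}+x_k$ with $y_0=0$ and $a\ne0$, and let $\Gamma_k=\sum_{j\le k}y_j^2$. The terms have unbounded memory, but $(1,y_k,y_k^2,\Gamma_k)$ evolves by a matrix that depends only on $x_k$.

What distinguishes sums is a symmetry. Call $\Gamma$ *exchangeable* if, for some $\kappa\ge0$,

$$\Gamma(u\,c\,w\,c\,w'\,c\,v)=\Gamma(u\,c\,w'\,c\,w\,c\,v)\tag{9}$$

for all words $u,v,w,w'$ and all $c$ of length $\kappa$. Any function of the length, the two ends and a vector of sliding-window sums is exchangeable.

**Theorem 2** (Converse to the halo decomposition). *Let $\Gamma$ be analytic and exchangeable, with $d(\Gamma)<\infty$. Then $\Gamma$ has a windowed product form over $(\mathbb R^r,+)$. That is, (4) holds with*

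$$\Pi(x)=\sum_{k=\lambda}^{N}\varphi(x_{k-\lambda+1:k})$$

*for one map $\varphi:X^\lambda\to\mathbb R^r$ that is analytic on an open set of full measure.*

### B. Why the Sums Are Moments

Now let the letters be the positive terms produced by a front-end at one scale, so that $X=(0,\infty)$. Call $\Gamma$ *unit-free* if, for all $c>0$ and $N$, there is a differentiable map $\tau_{c,N}$ with $\Gamma(cx)=\tau_{c,N}(\Gamma(x))$ on $X^N$. Scale-invariant and homogeneous statistics are examples.

**Theorem 3** (Moments are forced). *Let $X=(0,\infty)$, and let $\Gamma$ be analytic, symmetric in its letters and unit-free, with $d(\Gamma)<\infty$. There is a finite set of pairs $(q,j)\in\mathbb C\times\mathbb Z_{\ge0}$ such that, for all large $N$ and near almost every record, $\Gamma$ is an analytic function of the real and imaginary parts of the corresponding sums*

$$\sum_{k=1}^N x_k^{\,q}(\ln x_k)^j.\tag{10}$$

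For real $q$ and $j=0$ these are the partition functions of [2]. For $q=0$ they are the sums behind the log-cumulants of [3].

### C. Linear Front-Ends

The example of Section V-A relies on its integer exponent. At positive noninteger orders, a linear front-end must have bounded windows.

**Proposition 3** (Necessity of the halo). *Let $X=\mathbb R$, let $q>0$ not be an integer, and let $\psi_0\neq0$. The statistic*

$$\Gamma(x)=\sum_{k=1}^N\Big|\sum_{j=0}^{k-1}\psi_jx_{k-j}\Big|^q$$

*has a summary of finite size if and only if $\psi$ has finite support. The size of any summary is at least the number of indices $j\ge1$ with $\psi_j\ne0$.*

## VI. Conclusion

An analytic statistic that can be merged exactly from bounded, continuous, position-independent messages is locally a function of two halos and one product of windowed matrices. Exchangeability turns the product into s-local sums. For symmetric, unit-free statistics of positive terms, the sums are power and logarithmic moments. Under these hypotheses, the ingredients of distributed multifractal analysis are the only ones available.

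Three questions remain. The first is when the readout in (4) can be made global. The second concerns statistics built from maxima, such as wavelet leaders, which are not analytic and are not covered by Theorems 1–3. The third is whether approximately mergeable statistics are close to windowed products.

## Appendix: Proofs

### A. Proof of Lemma 1

Let $\operatorname{codim}K_z=k$. Choose $k$ scalar components of maps $z'\mapsto\Gamma(uz'v)$ whose differentials at $z$ are independent. By the inverse function theorem, they are jointly injective on some $k$-dimensional disc through $z$. By (1), the continuous map $S$ is injective on that disc. Invariance of domain gives $k\le D$. ∎

### B. Proof of Lemma 2

Let $\rho(i,n,j)$ be the rank, in a generic word, of an interval of $n$ positions with $i$ positions on its left and $j$ on its right. It is at most $d(\Gamma)$. By (2) it is nonincreasing in $i$ and $j$, so it equals a constant $\rho(n)$ for all large $i,j$.

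Enlarging an interval cannot lower its rank, so $\rho(i,n,j+1)\le\rho(i,n+1,j)$. Hence $\rho(n)$ is nondecreasing and bounded. Let $r=\rho(n_0)$ be its maximum, with $n_0\ge1$. Choose $\ell\ge n_0$ so that

$$\rho(\ell,n_0,\ell)=\rho(\ell,n_0+1,\ell)=r.$$

In a generic word, every interval of length $n_0$ or $n_0+1$ with at least $\ell$ positions on each side then has rank $r$. Two such intervals of length $n_0$ that differ by a unit shift have the same image as their union, since all three images have dimension $r$. By chaining, all these intervals have the same image. Every interior interval is a union of them, which proves (a).

For (b), we have $T_I\cap K_{z'}\subset T_I\cap K_z$ by (2). Both spaces have codimension $r$ in $T_I$ by (a), so they are equal. ∎

### C. Proof of Proposition 1

*Analyticity.* At a point of $\Omega_n$, choose $r$ covectors of the form $d\Gamma_j(u\,\cdot\,v)$ that are independent on $\mathfrak g$. Applying them to (5) gives a linear system for $\omega_n(\xi)$ whose coefficients are analytic on all of $X^n$. Its determinant is nonzero at the chosen point. Cramer's rule proves the first two claims.

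*Vector fields.* Let $Y$ be a small $r$-dimensional affine disc through $f_4$ in $X^\ell$, transverse to the variations of $f_4$ that are null in $f$. Write $f(y)=f_1f_2f_3\,y\,f_5$. For $y\in Y$ near $f_4$ this word is generic, and no nonzero vector tangent to $Y$ is null in it.

By Lemma 2(a), each $a\in\mathfrak g$ determines a unique vector $Z_a(y)$ tangent to $Y$ with

$$a-Z_a(y)\in K_{f(y)}.$$

The field $Z_a$ is analytic, and $a\mapsto Z_a$ is linear and injective. The germs of these fields at $f_4$ do not depend on $n$ or $x$.

*Brackets.* Let $(x,y)$ range over a small neighborhood of a point of $\Omega_n\times\{f_4\}$, so that $exf(y)$ is generic. By Lemma 2(b), the variation $\partial_i-\omega^i(x)$ is null in $exf_1f_2f_3$. By (2) it is then null in $exf(y)$. Therefore the vector fields

$$W_i=\partial_i-Z_{\omega^i(x)}(y)$$

annihilate every function $(x,y)\mapsto\Gamma(u\,exf(y)\,v)$. So do their brackets

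$$[W_i,W_j]=-Z_{\partial_i\omega^j-\partial_j\omega^i}+[Z_{\omega^i},Z_{\omega^j}].$$

The right side is tangent to $Y$ and null in $exf(y)$. By Lemma 2(b) it is null in $f(y)$, so it vanishes.

For $n\ge\ell$ the vectors $\omega^i(x)$ span $\mathfrak g$. Hence the space $\{Z_a:a\in\mathfrak g\}$ is closed under brackets. Define a Lie bracket on $\mathfrak g$ by $Z_{[a,a']}=-[Z_a,Z_{a'}]$. The identity $[W_i,W_j]=0$ is then (6), for every $n$. ∎

### D. Proof of Proposition 2

*Definition of $A$ and $\beta$.* Write $t\in U$ as $t=b_1b_2b_3t_\lambda$ with $|b_i|=\ell$. On variations of $b_2$, both $\omega_\lambda$ and $\omega_{\lambda-1}$ map onto $\mathfrak g$. By Lemma 2(b) they have the same kernel there, namely the variations that are null in $b_1b_2b_3$.

So there is a unique invertible $A(t)$ with $\omega_\lambda=A(t)\omega_{\lambda-1}$ on variations of $b_2$. Its analyticity and the quotient property follow from Proposition 1 and Cramer's rule. Put $\beta=\omega_\lambda-A\omega_{\lambda-1}$.

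*The recursion.* Let $x_{1:k}$ end with $t$. Suppose first that $\xi$ is supported on $b_2b_3t_\lambda$. By Lemma 2(b), $\omega_k(\xi)$ is determined by the factor $tf_1f_2f_3$, and $\omega_{k-1}(\xi)$ is determined by $b_1b_2b_3f_1f_2f_3$. They therefore equal $\omega_\lambda(\xi)$ and $\omega_{\lambda-1}(\xi)$, and (7) holds on $\xi$.

Now let $\xi$ be supported to the left of $b_3$. Choose a variation $\eta$ of $b_2$ such that $\xi-\eta$ is null in $ex_{1:k-1}f$. By Lemma 2(b) it is null in $ex_{1:k-1}$, and by (2) it is null in $ex_{1:k}f$. Hence

$$\omega_k(\xi)=\omega_k(\eta)=A\omega_{k-1}(\eta)=A\omega_{k-1}(\xi).$$

Taking $k=\lambda$ shows that $\beta$ vanishes on $b_1b_2$. Thus (7) holds on all variations.

*Compatibility.* Take $k=\lambda+\ell$, so that the word is $st$ with $|s|=\ell$. Write $\omega^i$ and $\beta^i$ for the coefficients of $\omega_{k-1}$ and $\beta$. Substitute (7) into (6) for $\omega_k$, and use (6) for $\omega_{k-1}$. This gives

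$$\begin{aligned}0={}&[A\omega^i,A\omega^j]-A[\omega^i,\omega^j]\\&+\big(\partial_iA+\operatorname{ad}(\beta^i)A\big)\omega^j-\big(\partial_jA+\operatorname{ad}(\beta^j)A\big)\omega^i\\&+\partial_i\beta^j-\partial_j\beta^i+[\beta^i,\beta^j].\end{aligned}$$

For coordinates $j$ of $s$ we have $\beta^j=0$ and $\partial_jA=\partial_j\beta=0$, and the vectors $\omega^j$ span $\mathfrak g$. We use three choices in turn.

1. With $i$ and $j$ both in $s$, the identity says that $A$ is an automorphism.
2. With $i$ in $t$ and $j$ in $s$, it then gives (8).
3. With $i$ and $j$ both in $t$, it then gives (6) for $\beta$.

These conclusions hold for almost every $t$, and hence on $U$ by continuity. ∎

### E. Proof of Lemma 3

Let $\mathfrak g$ be the Lie algebra of $G$, $\mathfrak r$ its radical and $\mathfrak n$ its largest nilpotent ideal. We use two standard facts [20, Ch. I, §§5, 7]. Every derivation of $\mathfrak g$ maps $\mathfrak r$ into $\mathfrak n$. Also, $\mathfrak g$ has a faithful finite-dimensional representation $\sigma$ in which $\mathfrak n$ acts nilpotently (Ado's theorem).

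Integrate $\sigma$ to $G$. Let $V$ be the span of the matrix coefficients of all representations $\sigma\circ\alpha$, $\alpha\in\operatorname{Aut}(G)=\operatorname{Aut}(\mathfrak g)$. It is invariant under left translations and automorphisms, so $G\rtimes\operatorname{Aut}(G)$ acts on it. The action of $\mathfrak g$ is faithful because $\sigma$ is. It remains to show that $\dim V<\infty$.

The real algebraic group $\operatorname{Aut}(\mathfrak g)$ has finitely many components, and every $\sigma\circ\alpha$ is again nilpotent on $\mathfrak n$. It therefore suffices to treat $\alpha$ in the identity component.

By Engel's theorem, $\mathfrak n$ annihilates the composition factors of $\sigma$. The algebra $\mathfrak g/\mathfrak n$ is the direct sum of its center $\mathfrak r/\mathfrak n$ and a semisimple ideal. The automorphism $\alpha$ is trivial on the center, by the first fact, and inner on the semisimple ideal. Hence $\sigma\circ\alpha$ has the same composition factors as $\sigma$.

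Let $J$ be the common annihilator of these factors in the enveloping algebra $\mathcal U(\mathfrak g)$, and let $k=\dim\sigma$. Then $J^k$ annihilates every such $\sigma\circ\alpha$. Since $\mathcal U(\mathfrak g)$ is finitely generated and $J$ has finite codimension, so does $J^k$. A matrix coefficient is determined by its derivatives at the identity, and these define a linear functional on $\mathcal U(\mathfrak g)/J^k$. Thus $V$ is finite-dimensional. ∎

### F. Proof of Theorem 1

*(a) implies (b).* Let $G$ be the connected, simply connected group with Lie algebra $\mathfrak g$. Cover $U$, up to a null set, by countably many disjoint open balls contained in $U$. A $\mathfrak g$-valued form that satisfies (6) on a ball equals $g^{-1}dg$ for some map $g$ from the ball to $G$ [21, Ch. 3], and $g$ is analytic if the form is. Apply this to $\beta$.

By (8),

$$d\big(\operatorname{Ad}(g)A\big)=\operatorname{Ad}(g)\big(\operatorname{ad}(\beta)A+dA\big)=0.$$

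So $\alpha=\operatorname{Ad}(g)A$ is a constant automorphism on each ball. Let $\mathcal A$ be the countable discrete group generated by these automorphisms, and let $H=G\rtimes\mathcal A$. This is a Lie group of dimension $r$. Define $h=\alpha^{-1}g$ on each ball, and arbitrarily elsewhere. On the balls,

$$h^{-1}dh=\beta,\qquad\operatorname{Ad}(h^{-1})=A.$$

Fix $N\ge3\lambda$. Consider the records whose prefixes all lie in the sets $\Omega_k$ and whose windows all lie in the balls. They form an open set of full measure. The partial products $\Pi_k$ of (3) satisfy

$$\Pi_k^{-1}d\Pi_k=A(t)\,\Pi_{k-1}^{-1}d\Pi_{k-1}+\beta(t),\qquad\Pi_{\lambda-1}=1.$$

Comparing with (7), we get $\Pi^{-1}d\Pi(\xi)=\omega_N(\xi)$ for every $\xi$ that vanishes on the first $\lambda$ letters.

Let $\Psi(x)=(x_{1:\lambda},\Pi(x),x_{N-\lambda+1:N})$. At least $\ell$ letters lie between the two ends, and $\omega_N$ maps their variations onto $\mathfrak g$. So $\Psi$ is a submersion.

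If $d\Psi(\xi)=0$, then $\xi$ vanishes on both ends and $\omega_N(\xi)=0$. Thus $\xi$ is null in $exf$, and by Lemma 2(b) it is null in $x$. In particular $d\Gamma(\xi)=0$. Hence $\Gamma$ is locally an analytic function of $\Psi$, which is (4).

*(a) implies (c).* Lemma 3 gives a homomorphism $\pi:H\to\mathrm{GL}_k(\mathbb R)$ that is an analytic immersion. Replace $h$ by $\pi\circ h$, and compose $F$ with a local analytic left inverse of $\pi$.

*(c) implies (b).* This is immediate.

*(b) implies (a).* Take any windowed product form, with data $\lambda'$, $H'$ and $\Pi'$, and let $n\ge3\lambda'$. By Fubini's theorem, almost every $w\in X^n$ has the following property: for all lengths of $u$ and $v$, the form is valid and differentiable at $uwv$ for almost every $(u,v)$.

Let $\xi$ be a variation of such a $w$ that vanishes on its first and last $\lambda'$ letters and annihilates $d\Pi'(w)$. It does not affect the ends of $uwv$ or any window that is not contained in $w$. Hence it annihilates $d\Gamma(uwv)$ for almost every $(u,v)$, and by continuity for all $(u,v)$. So $\xi\in K_w$, and

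$$\operatorname{codim}K_w\le2\lambda'p+\dim H'.$$

By lower semicontinuity this holds for every $w\in X^n$. Shorter words have codimension at most $3\lambda'p$, so $d(\Gamma)<\infty$.

The same argument shows that intervals far from both ends have rank at most $\dim H'$. Thus $r\le\dim H'$, and the group constructed above is minimal. The final assertion follows from Lemma 1. ∎

### G. Proof of Theorem 2

The plan is to show that the product of the maps $A$ around a long cycle is the identity. Periodic words need not be generic, so this requires an argument.

*Periodic words.* Let $P\ge\kappa+2\lambda+\ell$, and write $b\in X^P$ as $b=cw$ with $|c|=\kappa$. Fix an interval $B$ of $\ell$ positions inside $w$, with at least $\lambda$ letters of $b$ on each side.

For almost every $(s,b)\in X^\lambda\times X^P$, all windows of $z_0=sbbb$ lie in $U$, and all prefixes of $sb$ lie in the sets $\Omega_k$. Starting from $\omega_{\lambda-1}$, the recursion (7) defines an analytic form $\tilde\omega$ near $z_0$. It equals $\omega_{|z_0|}$ almost everywhere. It maps the variations of the first $\ell$ letters of $s$ onto $\mathfrak g$, because $\beta$ never involves these letters and each $A$ is invertible. In particular its kernel varies continuously.

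By (5), Lemma 2(b) and continuity, for all $z$ near $z_0$,

$$\xi-\tilde\omega(\xi)\in K_{ezf},\qquad\ker\tilde\omega\subset K_{ezf_1}.\tag{11}$$

Let $C=C(b)$ be the product of the maps $A$ over the $P$ windows that end in the second copy of $b$, with later windows on the left. The third copy gives the same product.

For $\xi\in T_B$, let $\xi^{(1)}$ and $\xi^{(2)}$ be its copies in the first and second $b$. Let $a(\xi)$ be the value of the recursion on $\xi^{(1)}$ at the end of $sb$. It depends only on $b$ and $\xi$, and $\xi\mapsto a(\xi)$ maps onto $\mathfrak g$. By periodicity,

$$\tilde\omega(\xi^{(1)})=C^2a(\xi),\qquad\tilde\omega(\xi^{(2)})=Ca(\xi).$$

Differentiating (9) at $w'=w$ shows that $\xi^{(1)}-\xi^{(2)}$ is null in $bbb$. By (11), the element $\eta=(C^2-C)a(\xi)$ of $\mathfrak g$ is therefore null in $es'bbbf$ for all $s'$ near $s$.

*The cycle product is trivial.* For words $u,v$, let $\Theta(z)$ be the derivative of $\Gamma(u\,ezf\,v)$ along the variation $\eta$ of $f_2$. The second part of (11) holds whatever follows $f_1$, so $d\Theta$ annihilates $\ker\tilde\omega$. We have just shown that $\Theta$ vanishes on the slice $\{s'bbb\}$.

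Every $z$ near $z_0$ can be joined to this slice by a curve tangent to $\ker\tilde\omega$. To do so, move its last $3P$ letters linearly to $bbb$ and compensate in the first $\ell$ letters. Hence $\Theta=0$ on a neighborhood of $z_0$ that does not depend on $u,v$.

So $\eta$ is null in a generic word $ezf$, which forces $\eta=0$. As $C$ is invertible and $a(\xi)$ is arbitrary, $C(b)=I$ for almost every $b$.

*The group is a vector space.* Differentiate $C(b)=I$ along $\xi\in T_B$. Using (8) and the fact that each $A$ is an automorphism,

$$0=dC(\xi)=-\operatorname{ad}\big(a(\xi)\big)C.$$

Thus $\mathfrak g$ is abelian, and (8) gives $dA=0$. A quotient of analytic functions on the connected set $X^\lambda$ that is constant on a ball is constant. So $A$ is constant, and $A^P=I$ for all large $P$. Two consecutive values of $P$ give $A=I$.

In the proof of Theorem 1 we now have $\mathcal A=\{1\}$ and $H=G=\mathbb R^r$. Take $\varphi=h$. ∎

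### H. Proof of Theorem 3

*Windows of length one.* By symmetry, permuting the letters of a word permutes its null variations in the same way. A variation that is null in $ex_kf$ remains null when the other letters of $x$ are appended, by (2), and when they are then moved into place. Uniqueness in (5) gives

$$\omega_N=\sum_{k=1}^N\omega_1(x_k)\quad\text{on }\Omega_N\cap\Omega_1^N.$$

*No ends are needed.* Let $N\ge3\ell+1$, and let $x$ and all its rearrangements lie in $\Omega_N\cap\Omega_1^N$. Such records form an open set of full measure. We claim that

$$K_x=\ker\omega_N.\tag{12}$$

The inclusion of $K_x$ in $\ker\omega_N$ follows from (2). For the other, let $B=\{\ell+1,\dots,2\ell\}$. For any position $k$, some rearrangement makes $B\cup\{k\}$ an interior interval with $B$ contiguous. By Lemma 2(a), every variation $\xi$ is therefore congruent modulo $K_x$ to some $\eta\in T_B$. If $\omega_N(\xi)=0$, then $\omega_N(\eta)=0$, and Lemma 2(b) gives $\eta\in K_x$. This proves (12).

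*Scaling.* Use the coordinates $\theta_k=\ln x_k$, and write $\omega_1=\chi(\theta)\,d\theta$. Since $\Gamma$ is unit-free, the chain rule shows that $K_x$ is unchanged when all $\theta_k$ are shifted by the same amount $c$.

By (12), for small $c$ the matrices with columns $\chi(\theta_k+c)$ and $\chi(\theta_k)$ have the same kernel. Hence

$$\chi(\theta_k+c)=L(c)\chi(\theta_k)\quad\text{for all }k.$$

The matrix $L(c)$ is determined by the first $\ell$ columns, which span $\mathfrak g$, and it is analytic in $c$. Put $E=L'(0)$. Keeping $\theta_1,\dots,\theta_\ell$ fixed and varying $\theta_N$ shows that $\chi'=E\chi$ on an interval. By the quotient property in Proposition 1, $\chi(\theta)=e^{\theta E}\chi_0$ wherever $\chi$ is defined, for one vector $\chi_0$.

The components of a primitive $\varphi$ of $\chi$ are linear combinations of the real and imaginary parts of finitely many functions $\theta^je^{q\theta}$. The map $x\mapsto\sum_k\varphi(\theta_k)$ has differential $\omega_N$, so it is a submersion. By (12), $d\Gamma$ annihilates the kernel of that differential. Thus $\Gamma$ is locally an analytic function of this map, and hence of the sums (10). ∎

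### I. Proof of Proposition 3

If $\psi$ is supported in $[0,J]$, a summary consists of the first and last $J$ samples of the shard and the sum of the terms whose windows lie inside it.

For the lower bound, fix $n$. Since $\psi_0\ne0$, the quantities $t_k=\sum_{j<k}\psi_jw_{k-j}$ are linear coordinates on $w\in\mathbb R^n$. For a single letter $u$,

$$\Gamma(uw)=|\psi_0u|^q+\sum_{k=1}^n|t_k+\psi_ku|^q.$$

Let $I=\{k:1\le k\le n,\ \psi_k\ne0\}$. Choose $w$ so that all $t_k$ are nonzero and the ratios $\gamma_k=\psi_k/t_k$, $k\in I$, are distinct. For small $u$, the function $\Gamma(u\,\cdot)$ is smooth near $w$. Its derivative in $t_k$ is a nonzero constant times $(1+\gamma_ku)^{q-1}$.

These functions of $u$, for $k\in I$, are linearly independent. Indeed, no binomial coefficient $\binom{q-1}{j}$ vanishes, so their Taylor coefficients form a Vandermonde matrix with rescaled rows. The differentials of the functions $\Gamma(u\,\cdot)$ at $w$ therefore span a space of dimension at least $|I|$.

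The proof of Lemma 1 uses only smoothness near $w$, so $D\ge|I|$. Let $n\to\infty$. ∎
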